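\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}

\title{Beyond Two Latents: Global Minima and Posterior Collapse in Linear Hierarchical Variational Autoencoders of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The upper layers of a hierarchical variational autoencoder (VAE) often learn to ignore their input. Dang, Tran, Nguyen and Ho explained this posterior collapse by solving the linear Markovian hierarchical VAE with two latents, assuming that the first encoder variance is fixed and isotropic. They left open the case of two learnable variances and the training dynamics. We solve the linear model for every depth and every sequence of widths, with each encoder variance either learnable or fixed at an arbitrary positive definite matrix. Every critical point is a global minimum or a strict saddle, and a count of dimensions decides which. A minimum exists exactly when the $\beta$-weights of the learnable layers do not decrease with depth. Its spectra then solve an explicit convex program. When these weights strictly increase, gradient descent with a small step converges to a global minimum from almost every initialization. For isotropic fixed variances we obtain closed-form minimizers and the exact number of collapsed directions in each layer. For anisotropic variances we show that an optimal network can be forced to mix principal components.
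\end{abstract}

\section{Introduction}

A VAE \cite{kingma} trains an encoder and a decoder by maximizing the evidence lower bound (ELBO). Training often produces latent directions whose distribution does not depend on the input, which is called \emph{posterior collapse}. Linear VAEs allow an exact study of this effect, and the model with one latent is well understood \cite{lucas,wang}.

Dang et al.\ \cite{dang} extended the theory to the Markovian hierarchical VAE (MHVAE). Their Theorem~3 gives the global minima for two latents, with a fixed isotropic variance in the first layer and a learnable variance in the second. Their appendix also treats two fixed isotropic variances. To our knowledge these remain the most general solutions of the model. Their proofs diagonalize the weights simultaneously, which splits the loss into scalar problems. As we will see, such a splitting does not exist in general.

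\textbf{Contribution:} We remove the restrictions on depth and on the encoder variances, and we treat all critical points as well as the global minima.
\begin{enumerate}
\item We give a necessary and sufficient condition for a critical point to be a global minimum, and prove that all other critical points are strict saddles (Section~\ref{sec:landscape}).
\item We determine when a minimum exists, compute the optimal spectra by a convex program, and prove global convergence of gradient descent (Section~\ref{sec:general}).
\item We solve in closed form every combination of learnable and fixed isotropic variances. This includes the fully learnable case left open in \cite{dang} (Section~\ref{sec:iso}).
\item We give a two-latent model in which no global minimizer separates the principal components (Section~\ref{sec:examples}).
\end{enumerate}

\textbf{Notation:} Eigenvalues are listed in non-increasing order unless stated otherwise. For a symmetric matrix $M$ and a real or complex subspace $F$, we write $M[F]=Q^*MQ$, where the columns of $Q$ form an orthonormal basis of $F$. Empty determinants equal $1$. A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue.

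\section{Background on Hierarchical Variational Autoencoders}

\textbf{Linear MHVAE:} Let $z_0=x\in\mathbb R^{d_0}$ be the data, and let $A=\E xx^\top$ have eigenvalues $\theta_i^2$. The latents $z_l\in\mathbb R^{d_l}$, $1\le l\le L$, have arbitrary positive widths, and
\[
q(z_l|z_{l-1})=\mathcal N(W_lz_{l-1},\Sigma_l),\quad
p(z_{l-1}|z_l)=\mathcal N(U_lz_l,\eta_{l-1}^2I),\quad
p(z_L)=\mathcal N(0,\eta_L^2I).
\]
The $\eta_l>0$ are given, and all $W_l,U_l$ are trained. For $l$ in a set $\cI$ of \emph{learnable} layers, $\Sigma_l$ is also trained. It ranges over all positive definite matrices or over the diagonal ones, and this choice may differ between layers. The other layers, including layer $0$, are \emph{fixed}. A fixed latent layer has an arbitrary prescribed $\Sigma_l\succ0$.

Given weights $\beta_l>0$, the objective is
\[
\E\Big[-\log p(x|z_1)+\sum_{l=1}^L\beta_l\log\frac{q(z_l|z_{l-1})}{p(z_l|z_{l+1})}\Big],
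\qquad p(z_L|z_{L+1}):=p(z_L),
\]
with the expectation taken over the data and the encoder. For $L=2$, $\eta_0=\eta_1=\eta_{\rm dec}$ and $\eta_2=\eta_{\rm enc}$, this is the loss $\cL_{\rm HVAE}$ of \cite{dang} up to a factor $2$ and a constant.

\textbf{Normalization:} Put $\beta_0=1$ and $a_l=\beta_l/\eta_l^2$, and multiply $z_l$ by $\sqrt{a_l}$. This multiplies $W_l$ by $\sqrt{a_l/a_{l-1}}$ and divides $U_l$ by the same number. We keep the same symbols for the rescaled quantities, and set $S_0=a_0A$ and $S_l=a_l\Sigma_l$. Then $z_l=W_lz_{l-1}+\nu_l$ with independent $\nu_l\sim\mathcal N(0,S_l)$. Up to a constant, twice the objective is
\begin{equation}\label{eq:loss}
\cL=\cR-\sum_{l\in\cI}\beta_l\log\det S_l,\qquad
\cR=\sum_{l=0}^L\E\|r_l\|^2,
\end{equation}
where $r_l=z_l-U_{l+1}z_{l+1}$ for $l<L$ and $r_L=z_L$. We write
\[
C_l=\E z_lz_l^\top,\qquad T_l=\E r_lr_l^\top,
\]
so that $C_0=S_0$ and $C_l=W_lC_{l-1}W_l^\top+S_l$. In \eqref{eq:loss} we also allow $L=0$, and a learnable $S_0$ with any positive weight. Each interval of layers then defines a problem of the same kind.

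We assume $A\succ0$. If $A$ is singular and $\Pi$ projects onto its kernel, the loss equals the loss of the model restricted to the range of $A$ plus $\tr(\Pi U_1C_1U_1^\top\Pi)$. It does not depend on $W_1\Pi$. Hence $\Pi U_1=0$ at critical points, and the minima and strict saddles of the two models correspond.

\textbf{Collapse:} The encoder's conditional law of $v^\top z_l$ ignores $z_{l-1}$ exactly when $W_l^\top v=0$. We therefore say that layer $l$ has $d_l-\rank W_l$ collapsed directions, and that it collapses completely if $W_l=0$.

\section{The Loss Landscape of Linear MHVAE}\label{sec:landscape}

We first show that the residual matrices $T_l$ decompose every critical point.

\begin{proposition}\label{prop:crit}
If $\nabla_W\cL=0$ and $\nabla_U\cL=0$, then $T_l\succ0$ and
\[
T_lS_l=S_lT_l,\qquad U_lT_l=T_{l-1}U_l,\qquad W_lT_{l-1}=T_lW_l.
\]
\end{proposition}

Thus the network is an orthogonal direct sum of subnetworks on the spaces $V_l(t)=\ker(T_l-tI)$, one for each \emph{level} $t$. Let $\mathcal S_l(t)$ be the multiset of eigenvalues of $S_l$ on $V_l(t)$. For $t>t'$, define the integer
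\begin{equation}\label{eq:e}
e(t,t')=\sum_{l=1}^L\dim V_{l-1}(t)\dim V_l(t')
-\sum_{l=0}^L\#\{(s,s')\in\mathcal S_l(t)\times\mathcal S_l(t'):s\le s'\}.
\end{equation}

\begin{theorem}[Any depth, widths and variances]\label{thm:main}
At a critical point of $\cL$, the following are equivalent:
\begin{itemize}
\item[(a)] The point is a global minimizer.
\item[(b)] The Hessian is positive semidefinite.
\item[(c)] $T_l=\beta_lI$ for all $l\in\cI$, and $e(t,t')=0$ for all $t>t'$.
\end{itemize}
Moreover, for each $l$ the spectrum of $T_l$ is the same at all global minimizers.
\end{theorem}

The proofs are in Appendix~\ref{app:landscape}. The theorem assumes nothing about the weights or about eigenvalue multiplicities. It shows that collapse in a linear hierarchy is never caused by a bad local minimum.

The proof has two main steps. If $e(t,t')>0$, a dimension count yields a coupling of the two subnetworks that lowers the loss at second order. If all these integers vanish, we show that the subspaces of high residual variance have counterparts for \emph{every} decoder. These counterparts give a global lower bound that the critical point attains.

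\section{Beyond Two Latents: Global Minima and Posterior Collapse}

Let $s_{l,i}$, $c_{l,i}$ and $g_{l,i}$ be the eigenvalues of $S_l$, $C_l$ and $S_l^{-1}C_l$. We call the $g_{l,i}$ \emph{gains}. Put $d_{-1}=d_{L+1}=0$ and extend the gains by ones. Then
\begin{equation}\label{eq:gain}
g_{l,i}\ge1,\qquad g_{l,i}=1\ \text{ for } i>\min(d_{l-1},d_l),
\end{equation}
and $\rank W_l=\#\{i:g_{l,i}>1\}$.

\subsection{Arbitrary encoder variances}\label{sec:general}

Let $\mathrm{Horn}_d$ be the set of triples of spectra of Hermitian $d\times d$ matrices $M$, $N$ and $M+N$. It is a closed polyhedral cone, described by Horn's explicit inequalities \cite{klyachko,kt}.

\begin{theorem}[Existence and optimal spectra]\label{thm:convex}
If $\beta_l>\beta_m$ for some $l<m$ in $\cI$, then $\inf\cL=-\infty$. Otherwise $\cL$ has a global minimizer, and $\min\cL$ is the minimum of
\begin{equation}\label{eq:program}
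\Phi(c,g)=\sum_{l=0}^L\sum_{i=1}^{d_l}\frac{c_{l,i}}{g_{l+1,i}}
-\sum_{l\in\cI}\beta_l\sum_{i=1}^{d_l}\log\frac{c_{l,i}}{g_{l,i}}
\end{equation}
over positive non-increasing vectors $c_l,g_l\in\mathbb R^{d_l}$ satisfying \eqref{eq:gain} and
\[
(\log s_l,\log g_l,\log c_l)\in\mathrm{Horn}_{d_l}\qquad(l\notin\cI).
\]
This program is convex in $(\log c,\log g)$. Its solutions are exactly the spectra $(c,g)$ of the global minimizers.
\end{theorem}

Appendix~\ref{app:convex} proves this theorem and the next two corollaries.

\begin{corollary}[Training]\label{cor:gd}
Suppose $(\beta_l)_{l\in\cI}$ is strictly increasing. Parametrize each learnable variance as the exponential of a symmetric or diagonal matrix. For every bounded set $\mathcal B$ of initializations there is $h_0>0$ with the following property. For each step size $h\in(0,h_0)$, gradient descent converges to a global minimizer from Lebesgue-almost every point of $\mathcal B$.
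\end{corollary}

The hypothesis holds automatically when $|\cI|\le1$, as in both hierarchical models solved in \cite{dang}.

\begin{corollary}[Complete collapse]\label{cor:cut}
Suppose $(\beta_l)_{l\in\cI}$ is non-decreasing, and let $1\le m\le L$. Minimize \eqref{eq:loss} separately on layers $0,\dots,m-1$ and on layers $m,\dots,L$, and call the resulting residual matrices $T_l^-$ and $T_l^+$. Some global minimizer of the full model has $W_m=0$ if and only if
\[
\lambda_{\max}(T^-_{m-1})\le\lambda_{\min}(T^+_m).
\]
If the inequality is strict, every global minimizer has $W_m=0$.
\end{corollary}

\subsection{Learnable or isotropic encoder variances}\label{sec:iso}

Now let $\Sigma_l=\sigma_l^2I$ in every fixed latent layer. Then $s_{l,i}=\beta_l\sigma_l^2/\eta_l^2$ in these layers, and $s_{0,i}=\theta_i^2/\eta_0^2$.

Say that layer $l$ \emph{carries} mode $i$ if $d_l\ge i$. An interval of layers $[j,k]$ is \emph{$i$-admissible} if all its layers carry $i$ and at most one is learnable. For such an interval, define
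\[
\mu_i(j,k)=\begin{cases}
(s_{j,i}\cdots s_{k,i})^{1/(k-j+1)}&\text{if all its layers are fixed},\\
\beta_m&\text{if it contains the learnable layer }m.
\end{cases}
\]
For a layer $l$ carrying $i$, put
\begin{equation}\label{eq:maxmin}
t_{l,i}=\max_{j\le l}\ \min_{k\ge l}\ \mu_i(j,k).
\end{equation}
Here $j$ ranges over indices for which $[j,l]$ is $i$-admissible, and $k$ over those for which $[j,k]$ is $i$-admissible. Consider the following equations for the gains:
\begin{equation}\label{eq:rec}
\begin{aligned}
g_{l,i}&=1&&\text{unless layers $l-1,l$ both carry $i$ and }t_{l-1,i}=t_{l,i},\\
g_{l+1,i}&=g_{l,i}\,s_{l,i}/t_{l,i}&&\text{if layer $l$ is fixed and carries }i.
\end{aligned}
\end{equation}

\begin{theorem}[Closed form]\label{thm:iso}
In this setting, suppose $(\beta_l)_{l\in\cI}$ is non-decreasing.
\begin{itemize}
\item[(a)] Every global minimizer satisfies \eqref{eq:rec} and $c_{l,i}=t_{l,i}g_{l+1,i}$.
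\item[(b)] Take any solution $g\ge1$ of \eqref{eq:rec}. Put $c_{l,i}=t_{l,i}g_{l+1,i}$, and $s_{l,i}=c_{l,i}/g_{l,i}$ for $l\in\cI$. In an eigenbasis of $A$, a global minimizer is given by $S_l=\diag(s_{l,i})$ and the rectangular diagonal matrices
\begin{equation}\label{eq:weights}
(W_l)_{ii}=\sqrt{\frac{s_{l,i}(g_{l,i}-1)}{c_{l-1,i}}},\qquad
(U_l)_{ii}=\frac{c_{l-1,i}}{c_{l,i}}(W_l)_{ii}.
\end{equation}
\item[(c)] If $(\beta_l)_{l\in\cI}$ is strictly increasing, then \eqref{eq:rec} has a unique solution. At every global minimizer,
\begin{equation}\label{eq:rank}
\rank W_l=\#\Big\{i\le\min(d_{l-1},d_l):\ \max_j\mu_i(j,l-1)>\min_k\mu_i(l,k)\Big\},
\end{equation}
where both extrema range over $i$-admissible intervals.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:iso}. It identifies $\log t_{\cdot,i}$ with an isotonic regression along the layers, and the log-gains with its Lagrange multipliers. By \eqref{eq:rank}, a mode passes between two layers exactly when some interval just below has a larger value of $\mu_i$ than some interval just above.

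\begin{corollary}[All variances learnable]\label{cor:all}
Let $\cI=\{1,\dots,L\}$. The loss is bounded below if and only if $\beta_1\le\dots\le\beta_L$. In that case every global minimizer has
\[
\rank W_1=\#\{i\le\min(d_0,d_1):\theta_i^2>\beta_1\eta_0^2\}.
\]
Let $l\ge2$. If $\beta_{l-1}<\beta_l$, then $W_l=0$ and $U_l=0$ at every global minimizer. If $\beta_{l-1}=\beta_l$, then every rank of $W_l$ from $0$ to $\min(d_{l-1},d_l)$ occurs at a global minimizer.
\end{corollary}

Unboundedness is possible because, for $l<L$, the term weighted by $\beta_l$ can be negative: the variable $z_{l+1}$ on which it conditions is itself generated from $z_l$.

\begin{remark}[Conditional models]
Give every encoder and decoder mean an additional free linear term in a condition $v$. Write $z_l=M_lv+z_l^\perp$ and $r_l=N_lv+r_l^\perp$, where $z_0^\perp$ is the residual of the linear regression of $x$ on $v$ and $z_l^\perp=W_lz_{l-1}^\perp+\nu_l$. The matrices $M_1,\dots,M_{L-1},N_0,\dots,N_L$ are global coordinates for the new parameters. The loss is \eqref{eq:loss} for the data $z_0^\perp$, plus $\sum_l\E\|N_lv\|^2$. Hence Theorems~\ref{thm:main}--\ref{thm:iso} also solve conditional MHVAEs. The case $L=1$ is the conditional VAE of \cite{dang}.
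\end{remark}

\subsection{Mitigating posterior collapse}

Dang et al.\ recommend increasing $\beta_1$ or decreasing $\beta_2$ to keep the second latent active. Table~\ref{tab} shows how this advice extends to greater depth, and that it depends on fixing a variance.

\begin{table}[h]
\centering\small
\begin{tabularx}{\textwidth}{|X|X|}
\hline
\textbf{All variances fixed and isotropic}&\textbf{All variances learnable}\\\hline
Increasing $\beta_j\sigma_j^2/\eta_j^2$ for $1\le j<l$ can only increase the optimal rank of $W_l$.&
For $l\ge2$, taking $\beta_{l-1}<\beta_l$ collapses layer $l$ completely, whatever the data.\\\hline
Decreasing $\beta_k\sigma_k^2/\eta_k^2$ for $k\ge l$ can only increase the optimal rank of $W_l$.&
For $l\ge2$, taking $\beta_{l-1}>\beta_l$ makes the loss unbounded below.\\\hline
\end{tabularx}
\caption{Consequences of \eqref{eq:rank} and Corollary~\ref{cor:all}.}\label{tab}
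\end{table}

\section{Examples}\label{sec:examples}

\textbf{The known two-latent solution.} Take $L=2$, $\cI=\{2\}$, $\Sigma_1=\sigma_1^2I$ and $d_0\ge d_1=d_2$. Equations \eqref{eq:maxmin} and \eqref{eq:rec} give
\[
g_{1,i}=\max\Big\{1,\sqrt{\frac{s_{0,i}}{s_{1,i}}},\frac{s_{0,i}}{\beta_2}\Big\},\qquad
g_{2,i}=\max\Big\{1,\frac{s_{1,i}}{\beta_2},\frac{s_{0,i}s_{1,i}}{\beta_2^2}\Big\}.
\]
In the notation of \cite[Theorem~3]{dang},
\[
\lambda_i^2=\sigma_1^2(g_{1,i}-1),\qquad
\omega_i^2=\frac{\beta_2\eta_{\rm dec}^2}{\beta_1\eta_{\rm enc}^2}(g_{2,i}-1).
\]
This recovers their three cases. In their case (b), the square root is present in the proof but missing from the statement.

\textbf{An anisotropic first layer.} Keep $L=2$ and $\cI=\{2\}$, with any widths. Let $\Sigma_1$ have eigenvalues $\rho_1^2\le\dots\le\rho_{d_1}^2$, and put $\theta_i=0$ for $i>d_0$. By \cite[Theorem~1]{dang}, the one-latent optimum has unnormalized latent second moments $\max\{\rho_i^2,\rho_i\theta_i\eta_1/(\sqrt{\beta_1}\eta_0)\}$. Multiplying by $a_1$ gives the spectrum of $T_1^-$, while $T_2^+=\beta_2I$. By Corollary~\ref{cor:cut}, complete collapse of the second latent is optimal exactly when
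\[
\beta_2\ge\max_{i\le d_1}\max\Big\{\frac{\beta_1\rho_i^2}{\eta_1^2},\ \frac{\sqrt{\beta_1}\,\theta_i\rho_i}{\eta_0\eta_1}\Big\}.
\]

\textbf{Principal components can be forced to mix.} Take widths $(2,2,1)$, $\cI=\emptyset$ and
\[
S_0=\begin{pmatrix}4&1\\1&2\end{pmatrix},\qquad
S_1=\frac17\begin{pmatrix}6&-2\\-2&3\end{pmatrix},\qquad S_2=\frac12.
\]
The spectra are $\{3\pm\sqrt2\}$, $\{1,2/7\}$ and $\{1/2\}$, and the product of all five numbers is $1$. Lemma~\ref{lem:reduce}, \eqref{eq:det} and the AM--GM inequality give $\cL\ge5$. The decoder $U_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $U_2=(1,0)^\top$ has $P_l=S_l^{-1}$ in \eqref{eq:K}, so it attains $5$. It has $T_l=I$ by \eqref{eq:STD}, and hence so does every global minimizer.

Suppose a minimizer split into two orthogonal subnetworks, each containing one principal direction. By \eqref{eq:det} and \eqref{eq:STD}, the eigenvalues of the $S_l$ in each subnetwork would have product $1$. But this product is $3\pm\sqrt2$ times a nonzero rational. So no global minimizer splits into scalar chains.

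\section{Related Works}

\textbf{Posterior collapse:} The closest work is \cite{dang}, whose model and objective we use. For one latent, Lucas et al.\ \cite{lucas} relate the landscape to probabilistic PCA, Wang and Ziyin \cite{wang} compute the global minima, and Ichikawa and Hukushima \cite{ichikawa} study training in a high-dimensional limit. Recent papers give local stability criteria for collapse with nonlinear networks or non-Gaussian distributions and one latent layer \cite{li,doutsas}. Zhao et al.\ \cite{zhao} observed that the upper layers of a well-trained Markovian hierarchy can be redundant, which agrees with the equal-weight case of Corollary~\ref{cor:all}. Xiao and Bamler \cite{xiao} identify inference models whose layer-wise rates can be tuned separately.

\textbf{Linear networks:} Kunin et al.\ \cite{kunin} describe the critical points of regularized linear autoencoders with one hidden layer. Deep linear regression has no bad local minima but can have non-strict saddles \cite{kawaguchi}. Quiver representations have been applied to deep linear networks in \cite{lehalleur}, and Harder--Narasimhan filtrations to training dynamics in \cite{hn}.

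\textbf{Sources of the techniques:} Our proof of Theorem~\ref{thm:main} follows the pattern of Morse theory for moment maps, where a critical point splits by slope and its unstable directions are counted by extensions \cite{kirwan,king,harada}. Passing from a surjective linearization to subrepresentations of all representations is an idea from Schofield's work \cite{schofield}. Bounding eigenvalues by Schubert conditions is standard in Horn's problem \cite{fulton}. We prove the versions needed for \eqref{eq:loss} directly. The use of von Neumann's trace inequality follows \cite{wang,dang}.

\section{Concluding Remarks}

We have characterized the global minima of linear MHVAEs for arbitrary depth, widths and encoder variances, and shown that all other critical points are strict saddles. The results concern linear maps with prescribed decoder variances, and we report no experiments. Corollary~\ref{cor:gd} gives no rate of convergence. It also excludes equal weights on two learnable layers, where the set of minimizers can be unbounded, although Theorems~\ref{thm:main} and~\ref{thm:convex} cover that case.

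\appendix
\section{Proofs for the Loss Landscape}\label{app:landscape}

\subsection{Eliminating the encoder}

Set $U_0=0$ and define
\begin{equation}\label{eq:K}
K_L=I,\quad K_{l-1}=I+U_lK_lU_l^\top,\quad
P_l=K_l^{-1}+U_l^\top U_l,\quad D_l=P_l^{-1}.
\end{equation}
For $l\ge1$, the Woodbury and Sylvester identities give
\begin{equation}\label{eq:ids}
D_lU_l^\top=K_lU_l^\top K_{l-1}^{-1},\quad
I-U_lD_lU_l^\top=K_{l-1}^{-1},\quad
\det D_l=\frac{\det K_l}{\det K_{l-1}}.
\end{equation}
Since $D_0=K_0$, it follows that
\begin{equation}\label{eq:det}
\prod_{l=0}^L\det D_l=1.
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $f(U,S)=\sum_{l=0}^L\tr(S_lP_l)-\sum_{l\in\cI}\beta_l\log\det S_l$. Then $\cL\ge f$. Moreover, $\nabla_W\cL=0$ if and only if $W_l=D_lU_l^\top$ for all $l$, and in that case $\cL=f$.
\end{lemma}

\begin{proof}
Put $H_L=I$ and $H_{l-1}=(I-U_lW_l)^\top(I-U_lW_l)+W_l^\top H_lW_l$. Since $r_{l-1}=(I-U_lW_l)z_{l-1}-U_l\nu_l$, downward induction gives
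\[
\sum_{l\ge m}\E\|r_l\|^2=\tr(H_mC_m)+\sum_{l>m}\tr\big((H_l+U_l^\top U_l)S_l\big).
\]
In particular, $\nabla_{W_l}\cL=2\big((H_l+U_l^\top U_l)W_l-U_l^\top\big)C_{l-1}$. If $H_l\succeq K_l^{-1}$, completing the square and using \eqref{eq:ids} gives
\[
H_{l-1}\succeq K_{l-1}^{-1}+(W_l-D_lU_l^\top)^\top P_l(W_l-D_lU_l^\top),
\]
with equality if $H_l=K_l^{-1}$. All claims follow by downward induction from $H_L=K_L^{-1}$, since $C_{l-1}\succ0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
Stationarity in $U_l$ is the normal equation $U_lC_l=C_{l-1}W_l^\top$. It gives $T_{l-1}=C_{l-1}-U_lC_lU_l^\top$. Lemma~\ref{lem:reduce} and \eqref{eq:ids} give $W_l=K_lU_l^\top K_{l-1}^{-1}$. With $M_l=C_lK_l^{-1}$, we obtain
\[
U_lM_l=C_{l-1}W_l^\top K_l^{-1}=M_{l-1}U_l.
\]
Therefore
\[
M_{l-1}=M_{l-1}(K_{l-1}-U_lK_lU_l^\top)=C_{l-1}-U_lC_lU_l^\top=T_{l-1}.
\]
Also $M_L=C_L=T_L$. So $C_lK_l^{-1}=T_l$ is symmetric for every $l$. Hence $C_l,K_l,T_l$ commute, and $T_l\succ0$.

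The relation $U_lT_l=T_{l-1}U_l$ and its transpose show that $T_l$ commutes with $U_l^\top U_l$, and thus with $D_l$. They also give $W_lT_{l-1}=T_lW_l$. Finally, for $l\ge1$,
\begin{equation}\label{eq:STD}
S_l=C_l-W_lU_lC_l=(I-D_lU_l^\top U_l)C_l=D_lK_l^{-1}C_l=D_lT_l,
\end{equation}
and $S_0=K_0T_0=D_0T_0$. So $S_l$ commutes with $T_l$.
\end{proof}

At a critical point, all these matrices are block diagonal with respect to the levels. Thus \eqref{eq:ids} and \eqref{eq:det} hold separately on each level, with zero widths allowed, and $S_l=tD_l$ on $V_l(t)$.

\subsection{Invariant families of subspaces}

Call a family of subspaces $F_l\subseteq\mathbb C^{d_l}$ \emph{$U$-invariant} if $U_l^\top F_{l-1}\subseteq F_l$ for $1\le l\le L$. Real subspaces are identified with their complexifications.

\begin{lemma}\label{lem:key}
For every real decoder $U$ and every $U$-invariant family $F$,
\[
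\det D_l[F_l]\le\frac{\det K_l[F_l]}{\det K_{l-1}[F_{l-1}]}\quad(l\ge1),
\qquad\text{and}\qquad\prod_{l=0}^L\det D_l[F_l]\le1.
\]
\end{lemma}

\begin{proof}
Let $Q_-$ and $Q$ be orthonormal basis matrices of $F_{l-1}$ and $F_l$. Invariance gives $Q_-^*U_l=BQ^*$ for some $B$. With $k=K_l[F_l]$, we have $K_{l-1}[F_{l-1}]=I+BkB^*$. Since $Q_-Q_-^*\preceq I$, we also have $P_l\succeq K_l^{-1}+QB^*BQ^*$. Invert this inequality, apply Woodbury's identity and compress to $F_l$:
\[
D_l[F_l]\preceq k-kB^*(I+BkB^*)^{-1}Bk=(k^{-1}+B^*B)^{-1}.
\]
The last matrix has determinant $\det k/\det(I+BkB^*)$. This proves the first claim. The second follows by telescoping, because $D_0=K_0$ and $K_L=I$.
\end{proof}

For the rest of this appendix, fix a critical point. Let $E_l(s)$ be the span of the eigenvectors of $S_l$ with eigenvalue at least $s$. Given an $S_l$-invariant subspace $X_l$, say that $F_l$ \emph{dominates} $X_l$ if
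\[
\dim F_l=\dim X_l,\qquad\dim(F_l\cap E_l(s))\ge\dim(X_l\cap E_l(s))\ \text{ for all }s.
\]
This is a Zariski closed condition on the complex Grassmannian. By the Courant--Fischer theorem, each eigenvalue of $S_l[F_l]$ is then at least the corresponding eigenvalue of $S_l[X_l]$. In particular,
\begin{equation}\label{eq:dom}
\det S_l[F_l]\ge\det S_l[X_l].
\end{equation}

Let $X_l$ and $Y_l$ be the sums of the spaces $V_l(t)$ over two disjoint sets of levels. Define
\[
\mathcal N_l=\{\phi\in\Hom(X_l,Y_l):\phi(X_l\cap E_l(s))\subseteq E_l(s)\text{ for all }s\}.
\]
The graph of any $\phi\in\mathcal N_l$ dominates $X_l$. In eigenbases of $S_l$, the free entries of $\phi$ are those that send an eigenvalue $s$ to an eigenvalue $s'\ge s$. Consider the linear map
\[
\delta:\bigoplus_{l=0}^L\mathcal N_l\to\bigoplus_{l=1}^L\Hom(X_{l-1},Y_l),\qquad
(\delta\phi)_l=\phi_lU_l^\top-U_l^\top\phi_{l-1}.
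\]
It is the direct sum of the corresponding maps for pairs of single levels. For $X=V(t)$ and $Y=V(t')$, the dimension of its target minus that of its domain is $e(t,t')$.

\begin{lemma}\label{lem:inj}
For $X=V(t)$ and $Y=V(t')$ with $t>t'$, the map $\delta$ is injective. Hence $e(t,t')\ge0$, with equality exactly when $\delta$ is bijective.
\end{lemma}

\begin{proof}
Suppose $\delta\phi=0$ and $\phi\ne0$. The graphs $F_l$ of the $\phi_l$ form a $U$-invariant family. On $X_l\oplus Y_l$,
\[
tD_l-S_l=0\oplus(t-t')D_l[Y_l]\succeq0.
\]
The compression of this matrix to $F_l$ is nonzero whenever $\phi_l\ne0$. Put $n=\sum_l\dim X_l$. Then \eqref{eq:det} on $X$, \eqref{eq:dom} and Lemma~\ref{lem:key} give
\[
t^n=\prod_l\det S_l[X_l]\le\prod_l\det S_l[F_l]<t^n\prod_l\det D_l[F_l]\le t^n,
\]
a contradiction.
\end{proof}

\subsection{A direction of negative curvature}

We use the following symmetry. For orthogonal matrices $O_l$, replacing each $U_l$ by $O_{l-1}^\top U_lO_l$ replaces $P_l$ by $O_l^\top P_lO_l$. Rotating the $S_l$ therefore has the same effect on $f$ as a change of the decoder alone.

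\begin{lemma}\label{lem:neg}
If $e(t,t')>0$ for some $t>t'$, the critical point is a strict saddle.
\end{lemma}

\begin{proof}
We perturb only the subnetwork on $X_l\oplus Y_l$, where $X=V(t)$ and $Y=V(t')$, and restrict all matrices to it. Take real maps $\xi_l:X_{l-1}\to Y_l$ for $l\ge1$ and $\zeta_l:X_l\to Y_l$ for $l\ge0$, extended by zero. In eigenbases of $S_l$, allow the entry $(\zeta_l)_{ji}$ to be nonzero only if the eigenvalue $s_i$ in $X_l$ is strictly larger than the eigenvalue $s'_j$ in $Y_l$. By \eqref{eq:e}, the space of such pairs $(\xi,\zeta)$ has dimension
\begin{equation}\label{eq:count}
e(t,t')+\sum_l\dim X_l\dim Y_l.
\end{equation}
Define
\[
U_l(\epsilon)^\top=U_l^\top+\epsilon\xi_l,\qquad
S_l(\epsilon)=e^{\epsilon(\zeta_l-\zeta_l^\top)}S_le^{-\epsilon(\zeta_l-\zeta_l^\top)},
\]
and let $f(\epsilon)$ be the resulting value of $f$. By the symmetry above and Lemma~\ref{lem:reduce}, $f(\epsilon)$ is the value of $\cL$ on a smooth curve through the critical point along which all variances are unchanged. It suffices to choose $(\xi,\zeta)$ with $f''(0)<0$.

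\emph{Step 1: choosing the direction.} Replacing $\epsilon$ by $-\epsilon$ conjugates all matrices by $I_X\oplus(-I_Y)$. So the diagonal blocks of $S_l(\epsilon)$ and $D_l(\epsilon)$ are even in $\epsilon$, and the off-diagonal blocks are odd. Suppressing $l$ and $\epsilon$, put
\[
\Delta=S_{XY}S_{YY}^{-1}-D_{XY}D_{YY}^{-1}.
\]
The conditions $\Delta_l'(0)=0$ are $\sum_l\dim X_l\dim Y_l$ homogeneous linear equations in $(\xi,\zeta)$. By \eqref{eq:count} they have a nonzero solution, which we fix. Then $\Delta_l=O(\epsilon^2)$.

\emph{Step 2: expanding the loss.} Write $M_{X|Y}=M_{XX}-M_{XY}M_{YY}^{-1}M_{YX}$. Block inversion of $D$ gives
\[
\tr(SD^{-1})=\tr(S_{YY}D_{YY}^{-1})+\tr(S_{X|Y}D_{X|Y}^{-1})
+\tr(D_{X|Y}^{-1}\Delta S_{YY}\Delta^\top).
\]
The last term is $O(\epsilon^4)$. The matrices in the first two terms are $t'I+O(\epsilon^2)$ and $tI+O(\epsilon^2)$. For any $M=aI+O(\epsilon^2)$ with $a>0$,
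\[
\tr M=\tr(aI)+a\log\det(M/a)+O(\epsilon^4).
\]
Let $h(\epsilon)=\sum_l\log\det(S_{YY}D_{YY}^{-1}/t')$, so that $h(0)=0$. By \eqref{eq:det}, the sum $\sum_l\log\det(S_lD_l^{-1})$ is constant in $\epsilon$. Hence $\sum_l\log\det(S_{X|Y}D_{X|Y}^{-1}/t)=-h(\epsilon)$, and
\begin{equation}\label{eq:drop}
f(\epsilon)-f(0)=-(t-t')h(\epsilon)+O(\epsilon^4).
\end{equation}

\emph{Step 3: $h''(0)>0$.} Write $h=h_1+h_2$, where
\[
h_1=\sum_l\log\frac{\det S_l(\epsilon)[Y_l]}{\det S_l(0)[Y_l]},\qquad
h_2=\sum_l\log\frac{\det D_l(0)[Y_l]}{\det D_l(\epsilon)[Y_l]}.
\]
The $\epsilon^2$ coefficient of $S(\epsilon)_{YY}$ is $\zeta S_{XX}\zeta^\top-\frac12(\zeta\zeta^\top S_{YY}+S_{YY}\zeta\zeta^\top)$. Therefore
\[
h_1=\epsilon^2\sum_{l,i,j}(\zeta_l)_{ji}^2\Big(\frac{s_i}{s'_j}-1\Big)+O(\epsilon^4).
\]
Thus $h_1''(0)\ge0$, with strict inequality if $\zeta\ne0$.

On $Y_{l-1}$, the map $U_l(\epsilon)^\top$ does not depend on $\epsilon$ and takes values in $Y_l$. So $Y$ remains invariant, and downward induction shows that $K_l(\epsilon)[Y_l]$ is constant. The first inequality of Lemma~\ref{lem:key} is an equality for $Y$ at $\epsilon=0$. Hence every term of $h_2$ is nonnegative, the term $l=0$ being zero.

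If $\xi\ne0$, take the largest $l$ with $\xi_l\ne0$. Then $K_l$ is unperturbed. Taking a Schur complement in $P_l(\epsilon)$ and using \eqref{eq:ids} on $X$ gives
\[
\big(D_l(\epsilon)[Y_l]\big)^{-1}
=P_l(0)[Y_l]+\epsilon^2\xi_l\big(K_{l-1}(0)[X_{l-1}]\big)^{-1}\xi_l^\top.
\]
So this term of $h_2$ has positive second derivative at $0$. In all cases $h''(0)>0$, and \eqref{eq:drop} gives $f''(0)<0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Clearly (a) implies (b).

\emph{(b) implies (c).} Let $l\in\cI$. At the critical point, the gradient in $S_l$ is $P_l-\beta_lS_l^{-1}$. If $S_l$ ranges over all positive definite matrices, \eqref{eq:STD} gives $T_l=\beta_lI$.

If $S_l=\diag(s_i)$ is restricted to be diagonal, we only get $(P_l)_{ii}=\beta_l/s_i$. Suppose $(P_l)_{ij}\ne0$ for some $i\ne j$. By \eqref{eq:STD}, $P_l$ commutes with $S_l$, so $s_i=s_j=:s$. Replace $(s_i,s_j)$ by $(s+\epsilon,s-\epsilon)$. At the same time, use the decoder to rotate $P_l$ by an angle $\psi$ in the $(i,j)$ plane. The change in $f$ is
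\[
\pm2\epsilon(P_l)_{ij}\sin2\psi-\beta_l\log(1-\epsilon^2/s^2).
\]
Its Hessian at the origin is indefinite, which contradicts (b). So $P_l$ is diagonal, and again $T_l=\beta_lI$. Lemmas~\ref{lem:inj} and~\ref{lem:neg} give $e(t,t')=0$ for all $t>t'$.

\emph{(c) implies (a).} Fix $\tau>0$, and put $X_l=\bigoplus_{t\ge\tau}V_l(t)$ and $Y_l=X_l^\perp$. We claim that \emph{every} complex decoder $U'$ has an invariant family $F$ in which each $F_l$ dominates $X_l$.

By (c) and Lemma~\ref{lem:inj}, $\delta$ is bijective for $X,Y$, and so is its complexification. The graphs of maps $\phi_l\in\mathcal N_l\otimes\mathbb C$ are $U'$-invariant exactly when
\[
\begin{pmatrix}\phi_l&-I\end{pmatrix}U_l'^{\top}\begin{pmatrix}I\\\phi_{l-1}\end{pmatrix}=0\qquad(1\le l\le L).
\]
These equations hold at $(U',\phi)=(U,0)$, where their derivative in $\phi$ is $\delta$. The implicit function theorem proves the claim for all $U'$ near $U$.

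The pairs $(U',F)$ satisfying invariance and domination form a Zariski closed subset of the product of an affine space with complex Grassmannians. Grassmannians are projective, so the projection of this set to the affine space is Zariski closed. It contains a Euclidean neighborhood of $U$, and is therefore the whole space. This proves the claim.

Now take any real decoder $U'$ and variances $S'$, with $S'_l=S_l$ for $l\notin\cI$. Let $t'_{l,i}>0$ be the eigenvalues of $S'_lP'_l$, and let $t_{l,i}$ be those of $T_l=S_lP_l$. Let $F$ be the family given by the claim. Cauchy interlacing for the positive definite pencil $(S'_l,D'_l)$ gives
\[
\prod_{i\le\dim X_l}t'_{l,i}\ge\frac{\det S'_l[F_l]}{\det D'_l[F_l]}.
\]
Multiply over $l$. By Lemma~\ref{lem:key}, the product of the denominators is at most $1$. In a fixed layer, the numerator is at least $\det S_l[X_l]$ by \eqref{eq:dom}. In a learnable layer, $F_l=X_l$ is the whole space if $\beta_l\ge\tau$ and is zero otherwise. Finally, \eqref{eq:det} and \eqref{eq:STD} on $X$ give $\prod_l\det S_l[X_l]=\prod_{t_{l,i}\ge\tau}t_{l,i}$. Together these yield
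\[
\sum_{l,i:\ t_{l,i}\ge\tau}\log\frac{t'_{l,i}}{t_{l,i}}
\ge\sum_{l\in\cI:\ \beta_l\ge\tau}\log\frac{\det S'_l}{\det S_l}.
\]
Integrating over $\tau\in(0,\infty)$, we obtain
\[
\sum_{l,i}t_{l,i}\log\frac{t'_{l,i}}{t_{l,i}}\ge\sum_{l\in\cI}\beta_l\log\frac{\det S'_l}{\det S_l}.
\]
Consequently
\[
f(U',S')-f(U,S)\ge\sum_{l,i}\Big(t'_{l,i}-t_{l,i}-t_{l,i}\log\frac{t'_{l,i}}{t_{l,i}}\Big)\ge0.
\]
Lemma~\ref{lem:reduce} now proves (a). Equality forces $t'_{l,i}=t_{l,i}$ for all $l,i$, which proves the last assertion of the theorem.
\end{proof}

\section{Proofs for Arbitrary Encoder Variances}\label{app:convex}

We use the following form of \cite[Theorem~4.2]{amw}. A triple $(a,b,c)$ of non-increasing vectors lies in $\mathrm{Horn}_d$ if and only if there are real $d\times d$ matrices $M,N$ such that $M$, $N$ and $MN$ have singular values $e^{a/2}$, $e^{b/2}$ and $e^{c/2}$. By the singular value decomposition, this has an equivalent form for any given real $S\succ0$ with spectrum $e^a$: there is a real $G\succ0$ with spectrum $e^b$ such that $S^{1/2}GS^{1/2}$ has spectrum $e^c$.

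\begin{proof}[Proof of Theorem~\ref{thm:convex}]
\emph{Step 1: reduction to spectra.} Put $M=S_l^{-1/2}W_lC_{l-1}^{1/2}$. Then $C_l=S_l^{1/2}(I+MM^\top)S_l^{1/2}$, and $I+MM^\top$ has spectrum $g_l$. So the spectra of every network are feasible for \eqref{eq:program}. Least squares and von Neumann's trace inequality give
\begin{equation}\label{eq:vn}
\E\|r_{l-1}\|^2\ge\tr\big(C_{l-1}(I+M^\top M)^{-1}\big)\ge\sum_{i\le d_{l-1}}\frac{c_{l-1,i}}{g_{l,i}}.
\end{equation}
Since $\det S_l=\prod_ic_{l,i}/g_{l,i}$, we obtain $\cL\ge\Phi(c,g)$.

Conversely, let $(c,g)$ be feasible. In a fixed layer, choose $G_l$ with spectrum $g_l$ such that $C_l:=S_l^{1/2}G_lS_l^{1/2}$ has spectrum $c_l$. In a learnable layer, take $G_l=\diag(g_l)$ and $S_l=\diag(c_l/g_l)$, and define $C_l$ in the same way. Write $G_l=Q_l\diag(g_l)Q_l^\top$ and $C_l=O_l\diag(c_l)O_l^\top$ with orthogonal $Q_l,O_l$. Let $\Lambda_l$ be the $d_l\times d_{l-1}$ diagonal matrix with entries $\sqrt{g_{l,i}-1}$, and set
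\[
W_l=S_l^{1/2}Q_l\Lambda_lO_{l-1}^\top C_{l-1}^{-1/2},\qquad U_l=C_{l-1}W_l^\top C_l^{-1}.
\]
This network has second moments $C_l$ and attains equality throughout \eqref{eq:vn}. So every feasible point is realized with $\cL=\Phi$. In logarithmic variables, the feasible set is a polyhedron, and $\Phi$ is a linear function plus exponentials of linear functions. It remains to decide boundedness and attainment.

\emph{Step 2: a decrease in the weights.} If the weights are not non-decreasing, there are consecutive elements $l<m$ of $\cI$ with $\beta_l>\beta_m$. Let $J$ denote a matrix of the required shape whose only nonzero entry is $J_{11}=1$. Take
\[
S_l=\diag(\rho,1,\dots,1),\quad S_m=\diag(\rho^{-1},1,\dots,1),\quad
W_m=\rho^{-1/2}J,\quad U_m=\rho^{1/2}J.
\]
Take $W_j=J$ and $U_j=J$ for $l<j<m$. Set all other weight matrices to zero and all other learnable variances to $I$. Every residual has bounded second moment as $\rho\to\infty$. Thus $\cL=O(1)-(\beta_l-\beta_m)\log\rho\to-\infty$.

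\emph{Step 3: non-decreasing weights.} The vector $(r_m,\dots,r_L)$ is the image of $(z_m,\nu_{m+1},\dots,\nu_L)$ under a linear map of determinant $1$. With $n=\sum_ld_l$, this gives $\prod_{l\ge m}\det S_l\le(1+\cR)^n$. Hence
\[
y_m:=\sum_{l\in\cI,\ l\ge m}\log\det S_l\le n\log(1+\cR)+O(1).
\]
For $m\in\cI$, let $b_m\ge0$ be $\beta_m$ minus the weight of the preceding learnable layer, with $b_m=\beta_m$ for the first one. Then $\cL=\cR-\sum_{m\in\cI}b_my_m$. It follows that $\cL$ is bounded below. On each sublevel set, $\cR$ is bounded, and so is every $y_m$ with $b_m>0$. Since the first $b_m$ is positive, $\sum_l\log\det S_l$ is bounded there too. This last sum is constant if $\cI=\emptyset$.

Map the feasible polyhedron linearly to
\[
u_{l,i}=\log\frac{c_{l,i}}{g_{l+1,i}},\qquad v=\sum_{l\in\cI}\beta_l\sum_i\log\frac{c_{l,i}}{g_{l,i}}.
\]
The image is a closed polyhedron, on which $\Phi=\sum e^{u_{l,i}}-v$. For the networks of Step~1, $\sum e^{u_{l,i}}=\cR$ and $\sum u_{l,i}=\sum_l\log\det S_l$. So $u$ and $v$ are bounded on sublevel sets, and the minimum is attained.
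\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
Now all $b_m$ in Step~3 are positive. So $\cR$ and every $\log\det S_l$ are bounded on a sublevel set, and $C_L=T_L$ is bounded there. Suppose $C_l$ is bounded. Then $S_l\preceq C_l$ is bounded, and so is $S_l^{-1}$. The inequality $\tr(U_lS_lU_l^\top)\le\cR$ bounds $U_l$, and $z_{l-1}=r_{l-1}+U_lz_l$ bounds $C_{l-1}$. By induction these bounds hold in all layers. Finally, $W_lS_{l-1}W_l^\top\preceq C_l$ bounds $W_l$. Thus $\cL$ is real analytic with compact sublevel sets, in either the original or the normalized coordinates.

Let $\mathcal K$ be a sublevel set containing $\mathcal B$. Multiply $\cL$ by a smooth compactly supported function that equals $1$ on the $2$-neighborhood of $\mathcal K$. The product has an $M$-Lipschitz gradient for some $M$. Choose $h_0\le1/M$ with $h_0\sup_{\mathcal K}\|\nabla\cL\|\le1$. For $h<h_0$, each step from $\mathcal K$ lowers $\cL$ by at least $\frac h2\|\nabla\cL\|^2$. So the iterates stay in $\mathcal K$, and their gradients tend to zero.

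A bounded gradient descent sequence of an analytic function with this sufficient decrease converges \cite{absil}. For a $C^2$ function with $M$-Lipschitz gradient and step size below $1/M$, the initializations that converge to strict saddles form a null set \cite{lee}. By Theorem~\ref{thm:main}, all other limits are global minimizers.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cut}]
At a critical point, $W_m=0$ implies $U_m=0$ by the normal equation. When both vanish, the loss is the sum of the losses of the two halves. So a global minimizer with $W_m=0$ consists of minimizers of the halves.

Conversely, join any two such minimizers with $W_m=0$ and $U_m=0$. The result is a critical point with residual matrices $T_l^\pm$. Applying Theorem~\ref{thm:main} to each half gives $T_l=\beta_lI$ on $\cI$ and
\[
e(t,t')=\dim V_{m-1}(t)\dim V_m(t').
\]
These numbers vanish for all $t>t'$ exactly when the stated inequality holds. This proves the first claim. If the inequality is strict, the last assertion of Theorem~\ref{thm:main} shows that $T_{m-1}$ and $T_m$ have disjoint spectra at every global minimizer. Then $W_mT_{m-1}=T_mW_m$ forces $W_m=0$.
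\end{proof}

\section{Proofs for Learnable or Isotropic Encoder Variances}\label{app:iso}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
\emph{Step 1: separating the modes.} In every fixed layer, $c_{l,i}=s_{l,i}g_{l,i}$. This follows from isotropy for $l\ge1$ and from $g_{0,i}=1$ for $l=0$. In learnable layers, we use this equation to redefine $s_{l,i}$ for the present proof. Then \eqref{eq:vn} gives $\cL\ge\sum_i\Phi_i$, where, suppressing the mode index,
\[
\Phi_i=\sum_{l:\,d_l\ge i}\hat t_l-\sum_{l\in\cI:\,d_l\ge i}\beta_l\log s_l,
\qquad\hat t_l=\frac{s_lg_l}{g_{l+1}}.
\]
The variables are the learnable $s_l>0$ and the gains satisfying \eqref{eq:gain}. Every choice of them, ordered in $i$ or not, is realized with equality by the diagonal network \eqref{eq:weights} with $c=sg$. So we may minimize each $\Phi_i$ separately, and the spectra of any global minimizer minimize every $\Phi_i$.

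The function $\Phi_i$ is convex in $(\log s,\log g)$. Its minimizers are therefore characterized by the Karush--Kuhn--Tucker conditions
\begin{equation}\label{eq:kkt}
\hat t_l=\beta_l\ \ (l\in\cI),\qquad
\hat t_{l-1}\le\hat t_l,\qquad(\hat t_l-\hat t_{l-1})\log g_l=0,
\end{equation}
imposed whenever the layers involved carry $i$. By strict convexity of the exponential, all minimizers have the same $\hat t$.

\emph{Step 2: solving \eqref{eq:kkt}.} Let $[p,q]$ be a maximal interval of fixed layers carrying $i$. Let $u_p\le\dots\le u_q$ be the non-decreasing least-squares fit to $\log s_p,\dots,\log s_q$. The max--min formula for isotonic regression \cite[Section~1.4]{rwd} states that
\[
u_l=\max_{p\le j\le l}\ \min_{l\le k\le q}\ \frac{\log s_j+\dots+\log s_k}{k-j+1}.
\]
The Lagrange multipliers $\gamma_l\ge0$ of this fit, with $\gamma_p=\gamma_{q+1}=0$, satisfy $\log s_l-u_l=\gamma_{l+1}-\gamma_l$. Moreover, $\gamma_l>0$ implies $u_{l-1}=u_l$.

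Put $a=\log\beta_{p-1}$ if layer $p-1$ is learnable and carries $i$, and $a=-\infty$ otherwise. Similarly, put $b=\log\beta_{q+1}$ or $b=+\infty$. By hypothesis $a\le b$. For $p\le l\le q+1$, set
\[
\log g_l=\gamma_l+\sum_{p\le j<l}(u_j-b)_++\sum_{l\le j\le q}(a-u_j)_+.
\]
These gains satisfy \eqref{eq:gain}. For $p\le l\le q$, they make $\log\hat t_l$ equal to $u_l$ clipped to $[a,b]$. Do this on every such interval. Set all remaining gains to $1$, and put $s_l=\beta_lg_{l+1}/g_l$ in the learnable layers.

The first two conditions of \eqref{eq:kkt} now hold. For the third, suppose $g_l>1$. If $\gamma_l>0$, then $u_{l-1}=u_l$. If the first sum is positive, then $\hat t_{l-1}=\hat t_l=e^b$. If the second is positive, then $\hat t_{l-1}=\hat t_l=e^a$. Hence \eqref{eq:kkt} holds.

By the definition of $\mu_i$, formula \eqref{eq:maxmin} equals $\max\{e^a,\min\{e^{u_l},e^b\}\}$ in a fixed layer and $\beta_l$ in a learnable one. So $\hat t_l=t_{l,i}$ at all minimizers. Given these values, \eqref{eq:kkt} and the definition of $\hat t$ reduce to \eqref{eq:rec}, together with $s_l=\beta_lg_{l+1}/g_l$ for $l\in\cI$. This proves (a) and (b).

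\emph{Step 3: ranks.} Assume the weights are strictly increasing on $\cI$. Consider a maximal interval $[j,k]$ of layers that carry $i$ and have the same value $t_{l,i}$. It contains at most one learnable layer, and $g_j=g_{k+1}=1$. Applying the recursion in \eqref{eq:rec} from both ends determines all its gains. This proves uniqueness.

Now let layers $l-1$ and $l$ carry $i$, and cut the scalar problem between them. By Step~2, the two resulting problems have
\[
\hat t_{l-1}=\max_j\mu_i(j,l-1),\qquad\hat t_l=\min_k\mu_i(l,k).
\]
If the full solution has $g_l=1$, its restrictions satisfy \eqref{eq:kkt} for these two problems. So the first number is at most the second. Conversely, if the first is at most the second, joining the two solutions with $g_l=1$ satisfies \eqref{eq:kkt}. By uniqueness, this is the full solution. Hence $g_{l,i}>1$ exactly when the inequality in \eqref{eq:rank} holds, which proves (c).
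\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The boundedness criterion is Theorem~\ref{thm:convex}. For $i\le\min(d_0,d_1)$, formula \eqref{eq:maxmin} gives $t_{0,i}=\min(s_{0,i},\beta_1)$. So $g_{1,i}=\max(1,s_{0,i}/\beta_1)$, which gives the rank of $W_1$.

For $l\ge1$ we have $t_{l,i}=\beta_l$. Let $l\ge2$. If $\beta_{l-1}<\beta_l$, then \eqref{eq:rec} forces $g_{l,i}=1$ for all $i$. Hence $W_l=0$, and $U_l=0$ by the normal equation. If $\beta_{l-1}=\beta_l$, then \eqref{eq:rec} leaves $g_{l,i}\ge1$ free for $i\le\min(d_{l-1},d_l)$. Theorem~\ref{thm:iso}(b) then realizes every rank.
\end{proof}

\end{document}
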